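# ONYX: Randomized Screening Trades the Condition Number for the Sparsity of the Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketch-based preconditioners remove ill-conditioning from regularized empirical risk minimization, at a cost that grows with the effective dimension of the Hessian. We determine how far this cost can be lowered when the solution is sparse. We propose ONYX (**O**ptimization by **NY**ström e**X**clusion), a randomized algorithm that solves every Lasso problem with an $s$-sparse minimizer using $\tilde O(s)$ gradient evaluations. The design matrix is arbitrary and may be singular. The dimension and the accuracy enter only through logarithms. The guarantee is optimal up to logarithms, and it extends to all convex regularizers and to quadratically regular losses.

We also prove that randomness is indispensable. Deterministic algorithms need $\tilde\Omega((s\kappa)^{1/3})$ gradients on Lasso problems with condition number $\kappa\gtrsim s^2$. For a 1-sparse solution in dimension $p$, this is a gap between $\mathrm{polylog}(p)$ and $p/\log p$. Convexity of the regularizer is indispensable too. All results concern oracle complexity: the arithmetic cost of ONYX is exponential in $s$.

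## 1 Introduction

High-dimensional regression problems often have many strongly correlated features, of which few are relevant. The usual estimator solves

$$
\operatorname*{minimize}_{w\in\mathbb R^p}\quad \mathcal R(w):=L(w)+r(w),\qquad L(w)=\frac1n\sum_{i=1}^n\ell_i(w). \tag{rERM}
$$

Here $L$ is smooth and $r$ promotes structure. The leading example is the Lasso, where $L(w)=\frac1{2n}\|Xw-b\|^2$ and $r(w)=\lambda\|w\|_1$. Correlation makes $L$ ill-conditioned, and the penalty makes the solution sparse.

The SAPPHIRE algorithm of Sun, Frangella and Udell [1] treats the first effect by preconditioning. On strongly convex least squares it converges at a rate independent of the condition number. Its Nyström preconditioner is built from a number of Hessian-vector products proportional to the effective dimension $d_{\rm eff}$. This number can be of order $p$ even when the solution has one nonzero entry. For a Lasso problem with $p>n$, the global rate proved in [1] is sublinear.

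The authors of [1] argue that these guarantees are pessimistic, because the problem becomes low-dimensional once the support has been identified. Ill-conditioning can delay identification, however. This raises the following question.

*Can the sparsity of the solution replace the effective dimension globally, with no assumption on the design?*

We show that it can for randomized algorithms and that it cannot for deterministic ones.

### 1.1 Contributions

1. We prove that $\tilde O(s+(s^2\mathfrak q)^{1/3})$ gradients and Hessian-vector products suffice when some minimizer is $s$-sparse and the loss has quadratic regularity ratio $\mathfrak q$ (Theorem 4.1). For the Lasso this is $\tilde O(s)$ gradients. A lower bound of Braverman et al. [13] shows that this is optimal up to logarithms whenever $\mathfrak q=O(s)$.
2. We construct Lasso problems with $s$-sparse solutions and condition number $O(p^3/s)$ on which deterministic algorithms need $\Omega(p/\log p)$ queries (Theorem 4.2). Randomization therefore gives an exponential saving.
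3. We show that with a non-convex regularizer, randomized algorithms also need $\Omega(p/\log p)$ queries, even for $s=1$ and condition number 3 (Theorem 4.3).

### 1.2 Roadmap

Section 2 places the results in the literature. Section 3 describes ONYX and its screening procedure. Section 4 states the upper and lower bounds. The proofs are in the appendix.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For $H\succeq0$, the seminorm $\|x\|_H$ is $\sqrt{x^\top Hx}$. The indicator vector of $J\subseteq[p]$ is $\mathbf 1_J$, and $\mathbf 1=\mathbf 1_{[p]}$. The average of a finite set $S$ of vectors is $\operatorname{mean}(S)$. The effective dimension is $d^\rho_{\rm eff}(H)=\operatorname{tr}(H(H+\rho I)^{-1})$. The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors in the problem parameters and the accuracy.

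## 2 Related Work

**Sketch-based preconditioning.** Nyström preconditioning [3], PROMISE [2] and SAPPHIRE [1] approximate the Hessian in every direction, which is why $d_{\rm eff}$ appears. The iterative Hessian sketch [9] uses a sketch size governed by the Gaussian width of a transformed tangent cone. For the Lasso, its bound in terms of $s$ involves restricted eigenvalues. It also sketches the factor $X$, which a gradient oracle does not expose.

**Optimization with sparse solutions.** Proximal gradient methods converge quickly under restricted strong convexity and smoothness [5, 6]. Without these conditions they still identify a nondegenerate support in finite time [7], but bounds on that time grow with the condition number [8].

Ouyang [10] recently obtained an $O(1/T^3)$ rate for convex quadratics over the $\ell_1$ ball, using low-rank lower models of the Hessian. Loginov et al. [11] study this mismatch between the geometry of the domain and of the loss more generally. The cube roots in our upper bounds reflect the same phenomenon, and we claim no novelty for it. Our point is that exact sparsity and randomization together remove all polynomial dependence on $\kappa$ and $1/\epsilon$.

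**Lower bounds for quadratics.** Resisting oracles go back to Nemirovski and Yudin [12]. Without sparsity, randomization does not improve on the $\sqrt\kappa\log(1/\epsilon)$ rate in high dimension [14, 15], and $\tilde\Omega(p)$ queries are needed for high accuracy [13]. The hard instances in these works have dense solutions. An exponential price of determinism is known in nonsmooth non-convex optimization [16].

**Ideas that we use.** Our outer loop combines an accelerated level method [17] with the halving algorithm [18]. Following a center that moves little under cuts is an idea from convex body chasing [19]. Our screening step uses the randomized range finder [20] and deflates before probing, as Hutch++ does [21]. It resembles filtering in robust statistics [22] and safe feature elimination [23], although it discards candidate solutions. The deterministic lower bound uses a determinant potential familiar from online row sampling [24]. The non-convex lower bound uses a planted Gaussian model in the style of [25].

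### 2.1 Comparison with ONYX

Table 1 lists the guarantees for quadratic losses.

**Table 1.** Gradients plus Hessian-vector products, up to logarithms.

| Method | Randomized | Regularizer | Queries |
|---|---|---|---|
| Accelerated proximal gradient [4] | No | Convex | $\sqrt\kappa$, or $\epsilon^{-1/2}$ if singular |
| Reading the whole Hessian | No | Any | $p$ |
| Ouyang [10] | No | $\ell_1$ ball | $\epsilon^{-1/3}$ |
| SAPPHIRE with Nyström preconditioner [1] | Yes | Convex | $d_{\rm eff}$ if strongly convex |
| **ONYX (Theorem 4.1)** | Yes | Convex | $s$, also if singular |
| Lower bound [13] | Yes | None | $s$ |
| **Lower bound (Theorem 4.2)** | No | $\ell_1$ penalty | $(s\kappa)^{1/3}$ |
| **Lower bound (Theorem 4.3)** | Yes | $\ell_0$ ball | $p$ |

The table does not compare running times. SAPPHIRE is a practical method that subsamples the data. ONYX shows how little information about the loss is needed in principle.

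## 3 ONYX: A Query-Efficient Algorithm for Sparse Statistical Learning

We work with a matrix $0\preceq H\preceq\beta I$ that is available only through products, typically $H=\nabla^2L(0)$. It satisfies $\gamma_\ell H\preceq\nabla^2L\preceq\gamma_uH$, and we set $\mathfrak q=\gamma_u/\gamma_\ell$. Some minimizer $w_\star$ is $s$-sparse with $\|w_\star\|\le D$. Section 4 states these assumptions formally.

Fix an accuracy $0<\epsilon\le\beta D^2$ and a failure probability $\delta\in(0,1)$. Let $c_0=37$ and $c_1=12c_0$, and define

$$
B=\frac{8\gamma_u\beta D^2}{\epsilon},\qquad
\Lambda=\log\frac{24\,p\,\mathfrak q\,\beta D^2}{\epsilon},\qquad
k=\Big\lceil 14\log\frac{s\Lambda}{\delta}+\Big(\frac{\mathfrak q}{s}\Big)^{1/3}\Big\rceil,
$$

$$
\alpha=\min\Big\{1,\frac{k^2}{320c_1^2\mathfrak q}\Big\},\qquad m=\lceil 2/\alpha\rceil .
$$

### 3.1 ONYX algorithm

ONYX starts from a finite set $\mathcal K$ of sparse candidates. Let $\varphi(u)=\langle\nabla L(0),u\rangle+r(u)$. For each support of size $s$, cover the radius-$D$ ball on that support by at most $(3B)^s$ compact subsets of diameter at most $2D/B$. From each subset that meets $\operatorname{dom}r$, put a minimizer of $\varphi$ into $\mathcal K$. Then

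$$
\log|\mathcal K|\le s\log(3pB)\le s\Lambda .
$$

The algorithm queries a point between its iterate and the mean of the surviving candidates. It discards the candidates that the gradient rules out. If many are discarded, the set shrinks, which can happen only $\tilde O(ks)$ times. If few are discarded, we want the mean to move little, because the algorithm can then take a descent step.

**Algorithm 1: ONYX**

1. Query $\nabla L(0)$ and build $\mathcal K$. Choose $\tilde w\in\arg\min_{\mathcal K}\varphi$ and set $\Delta=\gamma_u\beta D^2/2$.
2. While $\Delta>\epsilon$, run one *stage*:
   - Set $\theta=\mathcal R(\tilde w)-\Delta/2$, $R=\sqrt{5\Delta/\gamma_\ell}$, $y=\tilde w$, $S=\mathcal K$ and $N=\infty$.
   - Repeat until $S=\emptyset$ or $m$ steps have been accepted in this stage:
     - If $|S|\le N/2$, set $N=|S|$ and then $S=\mathrm{Screen}(S,\tilde w,R)$.
     - Otherwise take a *step*:
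       - Query $L$ and $\nabla L$ at $x=(1-\alpha)y+\alpha\operatorname{mean}(S)$.
       - Let $S'=\{u\in S: L(x)+\langle\nabla L(x),u-x\rangle+r(u)\le\theta\}$.
       - If $|S\setminus S'|\le N/k$, *accept* the step and set $y=(1-\alpha)y+\alpha\operatorname{mean}(S')$.
       - Set $S=S'$.
   - If $\mathcal R(y)<\mathcal R(\tilde w)$, set $\tilde w=y$. In either case, set $\Delta=3\Delta/4$.
3. Return $\tilde w$.

### 3.2 Nyström screening

Ill-conditioning is what can make the mean unstable. A few candidates may be extremely far away in the $H$-norm, so that removing them moves the mean a long way. We cannot afford to measure each candidate's distance.

Screening exploits an asymmetry: we must protect one nearby candidate, but we need not remove every distant one. For $E\succeq0$,

$$
\|Ee_u\|^2\le\|E\|\,E_{uu}. \tag{1}
$$

Thus a candidate with a small diagonal entry in the Gram matrix has a short row, and Gaussian probes estimate all row lengths at once. Deleting the long rows reduces $\|E\|$, which sharpens the next application of (1). Each round takes a square root of the normalized bound on $\|E\|$, so a doubly logarithmic number of rounds is enough.

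Let $G$ be the matrix indexed by $S$ with entries

$$
G_{uu'}=(u-\tilde w)^\top H(u'-\tilde w)/R^2 .
$$

A product with $G$, or with a principal submatrix of $G$, costs one product with $H$.

**Algorithm 2: $\mathrm{Screen}(S,\tilde w,R)$**

1. Set $N=|S|$, $\widehat G=0$, $\rho_0=B$ and $t_{\max}=\lceil\log_2\log_2(kB)\rceil$.
2. For $t=0,\dots,t_{\max}$:
   - Let $E=G-\widehat G$. Draw independent standard Gaussian matrices $\Omega,\Gamma\in\mathbb R^{S\times2k}$.
   - Compute $Q=E\Omega$ and add $EQ(Q^\top EQ)^\dagger Q^\top E$ to $\widehat G$. Let $E'=G-\widehat G$.
   - Delete from $S$ every $u$ with $\|e_u^\top E'\Gamma\|^2>8kN\rho_t$. Restrict $G$ and $\widehat G$ to $S$.
   - Set $\rho_{t+1}=8c_0\sqrt{\rho_t/k}$.
3. Delete every $u$ with $\widehat G_{uu}>1$ and return $S$.

**Lemma 3.1 (Screening).** *Let $k\ge4$ and $N=|S|$. Suppose $G_{uu}\le B$ for all $u\in S$, and fix $u^\circ\in S$ with $\|u^\circ-\tilde w\|_H\le R$. Algorithm 2 uses at most $6k(t_{\max}+1)$ products with $H$. With probability at least $1-8(t_{\max}+1)e^{-k}$, its output contains $u^\circ$, and every subset $A$ of its output satisfies*

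$$
\Big\|\sum_{u\in A}(u-\tilde w)\Big\|_H\le c_1R\max\{|A|,\,N/k\}. \tag{2}
$$

The proof is in Appendix A.

Neither the number of products nor the failure probability depends on $N$. Since (2) holds for all subsets at once, it survives the adaptive cuts that follow. Screening is therefore repeated only when the candidate set has halved.

## 4 Theory

We first give the guarantee for ONYX. We then show that the linear dependence on $s$, the use of randomness and the convexity of $r$ are all necessary.

### 4.1 Quadratic regularity

We use the quadratic regularity of [1, 2] in Hessian form, with a single reference matrix.

**Definition 1.** A $C^2$ loss $L$ is *quadratically regular relative to* $H\succeq0$, with constants $0<\gamma_\ell\le1\le\gamma_u$, if

$$
\gamma_\ell H\preceq\nabla^2L(w)\preceq\gamma_uH\qquad\text{for all }w\in\operatorname{dom}r.
$$

The matrix $H$ may be singular. For least squares, $H=X^\top X/n$ gives $\mathfrak q=1$. For logistic regression with rows of norm at most 1 and $\operatorname{dom}r$ inside the unit ball, $H=\nabla^2L(0)$ gives $\mathfrak q\le e$. This holds because the scalar logistic loss has second derivative between $e^{-|t|}/4$ and $1/4$.

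### 4.2 Assumptions

**Assumption 1 (Regularity).** The function $r$ is closed and convex, and $0\in\operatorname{dom}r$. The loss $L$ is quadratically regular relative to some $H\preceq\beta I$.

**Assumption 2 (Sparse solution).** Some minimizer $w_\star$ of $\mathcal R$ has at most $s$ nonzero entries, where $1\le s\le p$, and satisfies $\|w_\star\|\le D$.

**Oracle model.** The algorithm knows $r,s,D,\beta,\gamma_\ell,\gamma_u$. One *query* returns either $(L(w),\nabla L(w))$ or $Hv$, at a vector of the algorithm's choice. Computation between queries is exact and free. For quadratic $L$ we take $H=\nabla^2L$. Then $Hv=\nabla L(v)-\nabla L(0)$, so gradients alone suffice. If also $H\succeq\mu I$ with $\mu>0$, we write $\kappa=\beta/\mu$.

### 4.3 Convergence of ONYX

**Theorem 4.1 (Global query complexity).** *Under Assumptions 1 and 2, Algorithm 1 makes*

$$
O\Big(\big(s+(s^2\mathfrak q)^{1/3}\big)\,\Lambda^2\log^2\frac{s\Lambda}{\delta}\Big)
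$$

*queries, where $\Lambda=\log(24p\mathfrak q\beta D^2/\epsilon)$. With probability at least $1-\delta$, its output satisfies $\mathcal R(\tilde w)-\mathcal R(w_\star)\le\epsilon$.*

The proof is in Appendix B.

The bound involves no lower bound on any eigenvalue or restricted eigenvalue of $H$. It also requires neither spectral decay nor nondegeneracy of the solution. The examples of Section 4.1 give the following consequence.

**Corollary 4.1.** *Suppose Assumption 2 holds.*

1. *For every design matrix, the Lasso and the elastic net can be solved to accuracy $\epsilon$ with $\tilde O(s)$ gradient queries.*
2. *Logistic regression with normalized rows and an $\ell_1$ penalty, constrained to the unit ball, can be solved with $\tilde O(s)$ gradients and Hessian-vector products.*

For a nonsingular quadratic with $r=0$, a bound of $O(s)$ follows from compressed sensing, by sketching the equation $Hw_\star=-\nabla L(0)$. A regularizer adds an unknown and generally dense subgradient to that equation, so this argument does not reach the Lasso.

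**Remark 4.1.** Sparsity is used only to bound $|\mathcal K|$. The theorem therefore also holds for a $p_1\times p_2$ matrix solution of rank $\varrho$, with $s=\varrho(p_1+p_2)$. To see this, write a rank-$\varrho$ matrix in the unit Frobenius ball as $UV$ with $\|U\|\le1$ and $\|V\|_F\le1$, and cover each factor in its own norm.

### 4.4 Lower bounds

#### 4.4.1 Linear dependence on the sparsity

The following statement is essentially due to Braverman et al. [13].

**Proposition 4.1.** *There is a constant $C$ such that the following holds for all large $s$ and all $p\ge s$. An algorithm that meets the accuracy guarantee of Theorem 4.1 for all quadratic losses, with $r=0$, $\beta=D=2$, $\epsilon=s^{-C}$ and $\delta=1/s$, needs $\Omega(s/\log s)$ queries.*

Appendix D.1 translates their theorem into our model.

#### 4.4.2 Deterministic algorithms

**Theorem 4.2 (Randomization is necessary).** *Let $p\ge20$, $1\le s\le p/4$ and*

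$$
T=\Big\lfloor\frac{p}{2\log_2(2+16p)}\Big\rfloor,\qquad \lambda=\frac{s}{864p^2T}.
$$

*For every deterministic algorithm making at most $T$ queries, there is a Lasso problem with penalty $\lambda\|w\|_1$ such that:*

1. *$\lambda I\preceq H\preceq4I$, so $\kappa\le300p^3/s$;*
2. *the minimizer is $w_\star=\mathbf 1_J$ with $|J|=s$, and $\nabla L(w_\star)$ vanishes outside $J$;*
3. *the output $\hat w$ satisfies*

$$
\|\hat w-w_\star\|\ge\frac{\|w_\star\|}{\sqrt2},\qquad
\mathcal R(\hat w)-\mathcal R(w_\star)\ge\frac16\big(\mathcal R(0)-\mathcal R(w_\star)\big).
$$

The proof is in Appendix C.

Given $\kappa\ge Cs^2$ for a large constant $C$, take $p=\lfloor(s\kappa/300)^{1/3}\rfloor$. The theorem then gives a lower bound of $\Omega((s\kappa)^{1/3}/\log\kappa)$.

Item 2 shows that the instance satisfies the nondegeneracy condition used in manifold identification. The proof produces two instances with the same oracle answers and disjoint supports, so the lower bound also applies to identifying the support. These instances have $d^\rho_{\rm eff}(H)=\Omega(p)$ for every $\rho\le1$.

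Combining Theorem 4.2 with Theorem 4.1 at $\epsilon=\mu/8$ gives an exponential separation.

**Corollary 4.2.** *Consider Lasso problems in $\mathbb R^p$ with $\kappa\le300p^3$ whose solution is a standard basis vector. A randomized algorithm finds a point within distance $1/2$ of the solution, with probability $2/3$, using $O((\log p\,\log\log p)^2)$ gradients and $\mathrm{poly}(p)$ arithmetic operations. Every deterministic algorithm needs $\Omega(p/\log p)$ gradients.*

**Remark 4.2 (Sharpness).** Since $p+1$ gradients determine a quadratic, the bound $p/\log p$ is sharp up to the logarithm. For fixed $s$, the exponent $1/3$ of $\kappa$ is also sharp. Run Algorithm 1 with reference matrix $\beta I$, $\gamma_u=1$ and $\gamma_\ell=1/\kappa$. Screening can then keep exactly the candidates within distance $R$, and (2) follows from the triangle inequality. The resulting deterministic method uses $\tilde O(s+(s^2\kappa)^{1/3})$ queries.

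#### 4.4.3 Non-convex regularizers

The framework of [1] also allows non-convex regularizers, including the indicator of the $\ell_0$ ball. Theorem 4.1 does not extend to that setting.

**Theorem 4.3 (Convexity is necessary).** *Let $p\ge20$, and let $r$ be the indicator of $\{w:\|w\|_0\le1\}$. Suppose a randomized algorithm reaches accuracy $\epsilon=1/(27\sqrt p)$ with probability at least $2/3$ for every loss*

$$
L(w)=\tfrac12w^\top Hw-\mathbf 1^\top w,\qquad \tfrac12I\preceq H\preceq\tfrac32I .
$$

*Then it makes more than $p/(100\log p)$ queries in the worst case.*

The proof is in Appendix D.2.

Few queries therefore cannot rank the sparse candidates accurately. ONYX avoids ranking them because convexity lets it make progress with their averages.

## 5 Conclusion

For quadratic losses with convex regularizers, the randomized query complexity is the sparsity of the solution, up to logarithms. The effective dimension in the guarantees for Nyström preconditioning is therefore not an information-theoretic barrier. Randomness, in contrast, cannot be removed.

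Three questions remain open. First, ONYX enumerates up to $(3pB)^s$ candidates, and we do not know whether $\mathrm{poly}(s,\Lambda)$ queries are attainable in polynomial time. Second, we have not shown that the term $(s^2\mathfrak q)^{1/3}$ is optimal when $\mathfrak q\gg s$. Third, we have not determined the exact logarithmic factors.

# Appendix

## A Analysis of Nyström Screening

### A.1 Preliminaries

We use [20, Corollary 10.9] with target rank and oversampling both equal to $k\ge4$. Let $E$ be a square matrix of order at least $2k$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $\Omega$ be standard Gaussian with $2k$ columns, and let $P$ be the orthogonal projector onto the range of $E\Omega$. With probability at least $1-6e^{-k}$,

$$
\|(I-P)E\|\le(1+17\sqrt2)\,\sigma_{k+1}+\frac{8\sqrt{2k}}{k+1}\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}.
$$

Since $\sigma_{k+1}\le\|E\|_F/\sqrt k$, the right side is at most $c_0\|E\|_F/\sqrt k$. If the order of $E$ is below $2k$, the left side is zero almost surely.

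Now let $E\succeq0$ and $Q=E\Omega$. The Nyström residual $E'=E-EQ(Q^\top EQ)^\dagger Q^\top E$ satisfies

$$
x^\top E'x=\min_{v\in\operatorname{range}Q}\|x-v\|_E^2 .
$$

Taking $v=0$ gives $0\preceq E'\preceq E$. Taking $v=Px$ gives $E'\preceq(I-P)E(I-P)$. Hence

$$
\Pr\big[\|E'\|>c_0\|E\|_F/\sqrt k\big]\le6e^{-k}. \tag{3}
$$

We also use the chi-squared Chernoff bounds. The quantity $(ae^{1-a})^k$ bounds $\Pr[\chi^2_{2k}\ge2ka]$ for $a\ge1$, and it bounds $\Pr[\chi^2_{2k}\le2ka]$ for $a\le1$.

### A.2 Proof of Lemma 3.1

Each round forms $E\Omega$, $EQ$ and $E'\Gamma$. The matrix $\widehat G$ is stored explicitly, so this costs $6k$ products. By induction, $0\preceq\widehat G\preceq G$ throughout.

Condition on everything before the use of $\Gamma$ in round $t$. Suppose that $u^\circ$ is still present and that

$$
\|E'\|\le N\rho_t . \tag{4}
$$

For $t=0$ this holds because $\|E'\|\le\operatorname{tr}G\le NB$. Define $a_u=\|E'e_u\|^2/(N\rho_t)$. The test statistic of $u$ is distributed as $a_uN\rho_t\chi^2_{2k}$. So $u$ is kept with probability $\Pr[a_u\chi^2_{2k}\le8k]$.

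*The candidate $u^\circ$ survives.* We have $E'_{u^\circ u^\circ}\le G_{u^\circ u^\circ}\le1$. By (1) and (4), $a_{u^\circ}\le1$. It is therefore deleted with probability at most $(4e^{-3})^k\le e^{-k}$.

*The residual shrinks.* If $a_u>32$, then

$$
a_u\Pr[u\text{ is kept}]\le a_u(4e/a_u)^k\le32(e/8)^k\le32e^{-k}.
$$

By Markov's inequality, the sum of $a_u$ over kept indices with $a_u>32$ is at most $32N$, except with probability $e^{-k}$. The other kept indices contribute at most $32N$.

The next round's matrix $E$ is the restriction of $E'$ to the kept indices. Thus $\|E\|_F^2\le64N^2\rho_t$. By (3), its Nyström residual has norm at most $8c_0N\sqrt{\rho_t/k}=N\rho_{t+1}$, except with probability $6e^{-k}$. This is (4) for round $t+1$.

*Conclusion.* With probability at least $1-8(t_{\max}+1)e^{-k}$, the candidate $u^\circ$ survives all rounds and (4) always holds. The final deletion also keeps $u^\circ$, because $\widehat G\preceq G$.

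Put $\rho_*=64c_0^2/k$. The recursion reads $\rho_{t+1}=\sqrt{\rho_t\rho_*}$, so

$$
\rho_{t_{\max}}=\rho_*(B/\rho_*)^{2^{-t_{\max}}}\le\rho_*(kB)^{2^{-t_{\max}}}\le2\rho_* .
$$

On the output set, $\widehat G$ is positive semidefinite with diagonal at most 1, so all its entries are at most 1. Also $\|G-\widehat G\|\le128c_0^2N/k$. For every subset $A$ of the output,

$$
\mathbf 1_A^\top G\,\mathbf 1_A\le|A|^2+128c_0^2\frac Nk|A|\le c_1^2\max\{|A|,N/k\}^2 .
$$

This is (2). ∎

## B Proofs for the Convergence of ONYX

Write $\mathcal R_\star=\mathcal R(w_\star)$. The points $x$, $y$ and $\tilde w$ always lie in the convex hull of $\mathcal K$. They therefore belong to $\operatorname{dom}r$ and have norm at most $D$.

### B.1 The candidate set

**Lemma B.1.** *Some $u^\circ\in\mathcal K$ satisfies $\mathcal R(u^\circ)\le\mathcal R_\star+\epsilon/4$. The initial point satisfies $\mathcal R(\tilde w)\le\mathcal R_\star+\gamma_u\beta D^2/2$.*

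*Proof.* Write $\mathcal R=L(0)+\varphi+\psi$, where $\psi(u)=L(u)-L(0)-\langle\nabla L(0),u\rangle$. On $\operatorname{dom}r$ the function $\psi$ is convex, and

$$
0\le\psi(u)\le\tfrac12\gamma_u\beta\|u\|^2,\qquad\|\nabla\psi(u)\|\le\gamma_u\beta\|u\|.
$$

Let $u^\circ$ be the candidate chosen from a covering set that contains $w_\star$. Then $\varphi(u^\circ)\le\varphi(w_\star)$, so

$$
\mathcal R(u^\circ)-\mathcal R_\star\le\langle\nabla\psi(u^\circ),u^\circ-w_\star\rangle\le\gamma_u\beta D\cdot\frac{2D}{B}=\frac\epsilon4 .
$$

Moreover $\varphi(\tilde w)\le\varphi(u^\circ)\le\varphi(w_\star)$. Hence $\mathcal R(\tilde w)-\mathcal R_\star\le\psi(\tilde w)\le\gamma_u\beta D^2/2$. ∎

### B.2 Contraction in one stage

Let $h=1+\log_2|\mathcal K|$. The value $N$ at least halves from one screening to the next, so a stage contains at most $h$ screenings.

**Lemma B.2.** *Suppose a stage starts with $\mathcal R(\tilde w)-\mathcal R_\star\le\Delta$. With probability at least $1-8h(t_{\max}+1)e^{-k}$, the gap at its end is at most $3\Delta/4$.*

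*Proof.* A stage never increases $\mathcal R(\tilde w)$, so we may assume that the starting gap exceeds $3\Delta/4$. Since $\Delta>\epsilon$, Lemma B.1 gives

$$
\mathcal R(u^\circ)\le\mathcal R_\star+\Delta/4<\theta .
$$

Optimality of $w_\star$ and Definition 1 imply $\mathcal R(w)-\mathcal R_\star\ge\frac{\gamma_\ell}2\|w-w_\star\|_H^2$. Therefore

$$
\|u^\circ-\tilde w\|_H\le\sqrt{\Delta/(2\gamma_\ell)}+\sqrt{2\Delta/\gamma_\ell}\le R .
$$

Also $G_{uu}\le4\beta D^2/R^2\le B$ for every candidate $u$.

The model $M_x(u)=L(x)+\langle\nabla L(x),u-x\rangle+r(u)$ is convex and is at most $\mathcal R$. So no step deletes $u^\circ$. Apply Lemma 3.1 to each screening, conditionally on the past. With the stated probability, every screening keeps $u^\circ$ and satisfies (2). On this event $S$ never becomes empty, and the stage ends after $m$ accepted steps.

Consider an accepted step. Put $A=S\setminus S'$, $z=\operatorname{mean}(S)$ and $z'=\operatorname{mean}(S')$. We have $|S|>N/2$ and $|A|\le N/k$. As $k\ge4$, this gives $|S'|\ge N/k$. Both $A$ and $S'$ are subsets of the last screening's output, so (2) yields

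$$
\|z'-\tilde w\|_H\le c_1R,\qquad\Big\|\sum_{u\in A}(u-\tilde w)\Big\|_H\le\frac{c_1RN}{k}.
$$

Consequently,

$$
\|z-z'\|_H=\frac1{|S|}\Big\|\sum_{u\in A}(u-\tilde w)-|A|(z'-\tilde w)\Big\|_H\le\frac{4c_1R}{k}.
$$

Let $y^+=(1-\alpha)y+\alpha z'$, so that $y^+-x=\alpha(z'-z)$. Convexity gives $M_x(z')\le\theta$. By Definition 1 and the choice of $\alpha$,

$$
\begin{aligned}
\mathcal R(y^+)&\le M_x(y^+)+\tfrac12\gamma_u\alpha^2\|z-z'\|_H^2\\
&\le(1-\alpha)\mathcal R(y)+\alpha\theta+\frac{40c_1^2\alpha^2\mathfrak q\Delta}{k^2}\\
&\le(1-\alpha)\mathcal R(y)+\alpha(\theta+\Delta/8).
\end{aligned}
$$

Initially $\mathcal R(y)-\theta-\Delta/8=3\Delta/8$. After $m$ accepted steps this quantity is at most $e^{-2}\cdot3\Delta/8\le\Delta/8$. Hence

$$
\mathcal R(y)\le\theta+\Delta/4=\mathcal R(\tilde w)-\Delta/4\le\mathcal R_\star+3\Delta/4 .\qquad∎
$$

### B.3 Proof of Theorem 4.1

We have $\Lambda>3$, $h\le2s\Lambda$ and $t_{\max}+1\le k\Lambda$. There are at most $4\Lambda$ stages. By Lemmas B.1 and B.2, the output has gap at most $\epsilon$, except with probability

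$$
4\Lambda\cdot8h(t_{\max}+1)e^{-k}\le64s\Lambda^3e^{-k/2}\le64s\Lambda^3\Big(\frac{\delta}{s\Lambda}\Big)^7\le\delta .
$$

The query count holds on every run. A rejected step deletes more than $N/k$ candidates, so at most $k$ rejected steps follow each screening. A stage therefore uses at most

$$
2+m+kh+6k(t_{\max}+1)h
$$

queries. Here $m=O(1+\mathfrak q/k^2)=O((s^2\mathfrak q)^{1/3})$ and $t_{\max}=O(\log(s\Lambda/\delta))$. Substituting the value of $k$ and multiplying by $4\Lambda$ gives the stated bound. ∎

## C Proof of the Deterministic Lower Bound

We first simulate products with an unknown positive semidefinite matrix. All answers will vanish outside a small set $\mathcal I$ of coordinates, so the solution can be hidden anywhere else. The difficulty is to do this online while keeping the matrix polynomially well-conditioned on the span of the queries.

### C.1 The resisting oracle

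Let $\eta=1/(4p)$. The oracle maintains a set $\mathcal I$, initially empty, and a matrix $Y\succeq0$, initially zero. The matrix $Y$ holds curvature that has not yet been used in an answer. Let $V_t$ be the span of the first $t$ query vectors $v_1,\dots,v_t$, with $V_0=\{0\}$. We may assume that exactly $T$ queries are made.

On receiving $v_t$, the oracle does the following.

1. It adds $\frac1T\operatorname{diag}(\mathbf 1_{\mathcal I})$ to $Y$.
2. While some unit vector $v\in V_t$ has $v^\top Yv<\eta$, it picks $j\notin\mathcal I$ with $v(j)^2\ge1/(2p)$. It adds $j$ to $\mathcal I$ and $e_je_j^\top$ to $Y$.
3. It sets $Y_t=Y$ and defines the symmetric matrix $W_t$ by
$$
x^\top W_tx=\tfrac12\min_{v\in V_{t-1}}\|x-v\|_{Y_t}^2 .
$$
It answers $g_t=(W_1+\dots+W_t)v_t$ and replaces $Y$ by $Y_t-W_t$.

The definition in step 3 gives

$$
0\preceq W_t\preceq Y_t/2,\qquad W_tV_{t-1}=\{0\}. \tag{5}
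$$

In particular, $Y$ stays positive semidefinite and $Y_{t+1}\succeq Y_t/2$.

The index in step 2 exists. During that step $Y\succeq\frac1T\operatorname{diag}(\mathbf 1_{\mathcal I})$, so $\sum_{i\in\mathcal I}v(i)^2\le T\eta\le1/2$. At least half of the squared norm of $v$ lies outside $\mathcal I$. The loop ends because $\mathcal I$ grows, and at its end

$$
\|v\|_{Y_t}^2\ge\eta\|v\|^2\qquad\text{for all }v\in V_t. \tag{6}
$$

The matrices added in steps 1 and 2 sum to at most $2\operatorname{diag}(\mathbf 1_{\mathcal I})$. Hence $Y\preceq2I$ at all times. With $\mathcal I$ now denoting the final set, the matrix $W=\sum_{t=1}^TW_t$ satisfies

$$
0\preceq W\preceq2\operatorname{diag}(\mathbf 1_{\mathcal I}),\qquad Wv_t=g_t\quad(t\le T). \tag{7}
$$

The last identity follows from (5).

**Lemma C.1 (Few coordinates are used).** $|\mathcal I|\le T\log_2(2+16p)\le p/2$.

*Proof.* Let $U$ be an orthonormal basis matrix for the current query span, and set

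$$
\Psi=\log_2\det(I+\eta^{-1}U^\top YU).
$$

This potential starts at zero and never exceeds $T\log_2(1+8p)$. Step 1 does not decrease it. Enlarging the span does not decrease it either, because the Schur complements of a matrix $\succeq I$ are $\succeq I$.

Consider an addition in step 2, and let $a=U^\top e_j$. By the matrix determinant lemma and Cauchy–Schwarz, the determinant is multiplied by

$$
1+a^\top(\eta I+U^\top YU)^{-1}a\ \ge\ 1+\frac{v(j)^2}{\eta+v^\top Yv}\ \ge\ 2 .
$$

In step 3, (5) shows that $U^\top W_tU$ has rank at most one and is at most $\frac12U^\top Y_tU$. Subtracting it divides the determinant by at most 2. Therefore $|\mathcal I|-T\le T\log_2(1+8p)$. ∎

**Lemma C.2 (Curvature on the query span).** *Every $x\in V_T$ satisfies $\|x\|^2\le47pT\,\|x\|_W^2$.*

*Proof.* For $1\le t\le T$, let $\pi_{t-1}\in V_{t-1}$ attain the minimum defining $x^\top W_tx$, and let $a_t=\|x-\pi_{t-1}\|_{Y_t}$. Set $\pi_T=x$ and $a_{T+1}=0$. Then $\pi_0=0$ and $\sum_ta_t^2=2\|x\|_W^2$.

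We have $\|x-\pi_t\|_{Y_t}\le\sqrt2\,a_{t+1}$. For $t<T$ this follows from $Y_t\preceq2Y_{t+1}$, and for $t=T$ both sides are zero. Since $\pi_t-\pi_{t-1}\in V_t$, inequality (6) gives

$$
\sqrt\eta\,\|\pi_t-\pi_{t-1}\|\le a_t+\sqrt2\,a_{t+1}.
$$

Summing over $t$ and applying Cauchy–Schwarz,

$$
\|x\|^2\le\frac{(1+\sqrt2)^2\,T}{\eta}\sum_ta_t^2=8(1+\sqrt2)^2pT\|x\|_W^2\le47pT\|x\|_W^2.\qquad∎
$$

### C.2 Completing the instance

Fix any $J\subseteq[p]\setminus\mathcal I$ with $|J|=s$. Let $\Pi_J$ be the orthogonal projector onto $(V_T+\operatorname{span}\mathbf 1_J)^\perp$, and define

$$
K_J=W+\Pi_J,\qquad H_J=K_J+\frac{4\lambda}{s}\mathbf 1\mathbf 1^\top-\lambda I,\qquad
L_J(w)=\tfrac12w^\top H_Jw-4\lambda\mathbf 1^\top w .
$$

By (7), $K_J\mathbf 1_J=0$ and $K_Jv_t=g_t$.

**Lemma C.3.** $\lambda I\preceq H_J\preceq4I$.

*Proof.* The upper bound follows from $K_J\preceq3I$ and $4\lambda p/s\le1$.

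For the lower bound, write $x=v+a\mathbf 1_J+z$ with $v\in V_T$ and $z=\Pi_Jx$. Then $\|x\|_{K_J}^2=\|v+z\|_W^2+\|z\|^2$. Since $W\preceq2I$,

$$
\|v\|_W\le\|v+z\|_W+\sqrt2\,\|z\|\le\sqrt3\,\|x\|_{K_J}.
$$

Let $x_\perp$ be the component of $x$ orthogonal to $\mathbf 1_J$. By Lemma C.2,

$$
\|x_\perp\|^2\le\|v\|^2+\|z\|^2\le144pT\,\|x\|_{K_J}^2 .
$$

Now write $x=a'\mathbf 1_J/\sqrt s+x_\perp$. Then $a'\sqrt s=\mathbf 1^\top x-\mathbf 1^\top x_\perp$, so

$$
\|x\|^2\le\frac2s(\mathbf 1^\top x)^2+\Big(1+\frac{2p}s\Big)\|x_\perp\|^2
\le\frac2s(\mathbf 1^\top x)^2+\frac{432p^2T}{s}\|x\|_{K_J}^2 .
$$

Multiplying by $2\lambda=s/(432p^2T)$ gives $K_J+\frac{4\lambda}s\mathbf 1\mathbf 1^\top\succeq2\lambda I$. ∎

Since $H_J\succ0$, the function $L_J$ is a least-squares loss up to an additive constant. Appending a zero row to the design, with a suitable response, makes that constant the same for all $J$. Also $H_J\succeq\Pi_J-\lambda I$, so $H_J$ has at least $p-T-1$ eigenvalues above $1/2$. This justifies the claim about $d_{\rm eff}$ in Section 4.4.2.

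### C.3 Proof of Theorem 4.2

Run the algorithm, and answer the query at $v_t$ according to

$$
Hv_t=g_t+\frac{4\lambda}s(\mathbf 1^\top v_t)\mathbf 1-\lambda v_t .
$$

This vector determines $L_J(v_t)$ and $\nabla L_J(v_t)$, and the answers are correct for every admissible $J$. The inputs $\lambda$, $s$, $\beta=4$ and $D=\sqrt s$ do not depend on $J$. So the output $\hat w$ is the same for all these instances.

Item 1 follows from Lemma C.3 and $T\le p/12$. For item 2, we compute

$$
\nabla L_J(\mathbf 1_J)=4\lambda\mathbf 1-\lambda\mathbf 1_J-4\lambda\mathbf 1=-\lambda\mathbf 1_J .
$$

Thus $\mathbf 1_J$ is the unique minimizer of $L_J+\lambda\|\cdot\|_1$. Direct evaluation gives $\mathcal R(0)-\mathcal R(\mathbf 1_J)=\frac32\lambda s$.

By Lemma C.1 and $s\le p/4$, there are two disjoint admissible sets $J$ and $J'$. Their indicator vectors are $\sqrt{2s}$ apart, so $\hat w$ is at distance at least $\sqrt{s/2}$ from one of them. For that instance, strong convexity gives a gap of at least $\lambda s/4$. This is one sixth of the initial gap, which proves item 3. ∎

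## D Proofs of the Randomized Lower Bounds

### D.1 Proof of Proposition 4.1

We use [13, Theorem 2.1] in the following form. There are constants $c,C_0>0$ such that, for all large $s$, there is a distribution on positive semidefinite $s\times s$ matrices $M$ with $1-C_0s^{-2}\le\lambda_{\max}(M)\le1$ and the following property. Every randomized algorithm using at most $s/2$ products with $M$ misestimates $\lambda_{\max}(M)$ by at least $1/(20s^2)$ with probability at least $c$.

We follow the shift-and-invert reduction of [13]. Put $H=(1+s^{-2})I-M$ and $F=s^{-2}H^{-1}$. Then $s^{-2}I\preceq H\preceq2I$ and

$$
\|F\|^{-1}=1+s^2(1-\lambda_{\max}(M))\in[1,1+C_0].
$$

An estimate of $\|F\|$ with a small enough constant relative error therefore gives $\lambda_{\max}(M)$ with error below $1/(20s^2)$.

Let $g$ be a uniformly random unit vector. With probability $1-O(s^{-1/2})$, we have $\|F\|^j/s\le\|F^jg\|\le\|F\|^j$ for all $j$. If

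$$
\|x_j-F^jg\|\le\frac{(1+C_0)^{-j}}{2s},
$$

then $\|x_j\|^{1/j}$ is within a factor $(2s)^{1/j}$ of $\|F\|$. So some $j=O(\log s)$ suffices.

For $\|x\|\le2$, the vector $Fx$ has norm at most 2 and minimizes $\frac12w^\top Hw-s^{-2}x^\top w$. An $\epsilon$-minimizer is within $s\sqrt{2\epsilon}$ of it. Compute $x_j$ by $j$ successive calls to the solver, starting from $g$. Since $\|F\|\le1$, the errors add. Thus $\epsilon=s^{-C}$, for a large constant $C$, gives the required accuracy and keeps every iterate's norm at most 2.

The total failure probability is $j/s+O(s^{-1/2})<c$. The $j$ calls must therefore use more than $s/2$ queries in total. For $p>s$, add $\frac12\sum_{i>s}w_i^2$ to the loss. ∎

### D.2 Proof of Theorem 4.3

Let $\Xi$ be a $p\times p$ standard Gaussian matrix. Set $Z=(\Xi+\Xi^\top)/2$ and $\sigma=6\sqrt{\log p}$, and define

$$
H^{(0)}=I+\frac{Z}{12\sqrt p},\qquad H^{(j)}=I+\frac{Z-\sigma e_je_j^\top}{12\sqrt p}\quad(j\in[p]).
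$$

Suppose the algorithm makes at most $T\le p/(100\log p)$ queries. On inputs outside its promise, stop it after $T$ queries. Let $P_j$ be the law of its random seed and transcript under $H^{(j)}$. Let $\hat\jmath$ be the nonzero coordinate of its output, chosen arbitrarily if there is not exactly one.

*An accurate output reveals $j$.* By standard Gaussian tail bounds, with probability at least $1-2/p-e^{-p/2}$,

$$
\|Z\|\le3\sqrt p\qquad\text{and}\qquad\max_i|Z_{ii}|\le2\sqrt{\log p}.
$$

On this event $H=H^{(j)}$ satisfies $\frac12I\preceq H\preceq\frac32I$. Moreover $H_{ii}-H_{jj}\ge\sqrt{\log p}/(6\sqrt p)$ for all $i\ne j$.

The minimum of $L$ on the $i$th axis is $-1/(2H_{ii})$. Every point on an axis $i\neq j$ therefore has gap at least

$$
\frac{H_{ii}-H_{jj}}{2H_{ii}H_{jj}}\ge\frac{\sqrt{\log p}}{27\sqrt p}>\epsilon .
$$

It follows that

$$
P_j[\hat\jmath=j]\ge\tfrac23\big(1-2/p-e^{-p/2}\big)>\tfrac12\qquad\text{for every }j\in[p]. \tag{8}
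$$

*Few queries do not reveal $j$.* Each query is answered by one product with the Hessian. We may assume that the query vectors $v_1,\dots,v_T$ are orthonormal. Let $\Pi$ project onto the orthogonal complement of $v_1,\dots,v_{t-1}$.

The matrix $Z$ is a standard Gaussian in the space of symmetric matrices with the Frobenius inner product. The earlier answers are linear measurements orthogonal to the block $\Pi Z\Pi$. Conditionally on the past, that block is therefore still a standard Gaussian.

The new information in the $t$th answer is $\Pi Zv_t$ under $P_0$. It is a centered Gaussian vector whose covariance is at least $\frac12I$ on the range of $\Pi$. Under $P_j$ it has the same covariance and mean $-\sigma v_t(j)\Pi e_j$. The chain rule for relative entropy gives

$$
\frac1p\sum_{j=1}^p\mathrm{KL}(P_0\,\|\,P_j)\le\frac{\sigma^2}{p}\,\mathbb E_0\sum_{t=1}^T\sum_{j=1}^pv_t(j)^2=\frac{\sigma^2T}{p}.
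$$

By Pinsker's and Jensen's inequalities,

$$
\frac1p\sum_{j=1}^pP_j[\hat\jmath=j]\le\frac1p+\sqrt{\frac{\sigma^2T}{2p}}\le\frac1{20}+\sqrt{0.18}<\frac12 .
$$

This contradicts (8). ∎
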